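# Root-n Independent Component Analysis under Group-Wise Stationary Noise with an Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the confounding-robust ICA model of Pfister et al. (2019), independent non-stationary sources are mixed linearly and corrupted by noise that is stationary within known groups. The mixing matrix is identifiable however the noise depends on its past. We ask what this dependence costs when the matrix must be estimated from one recording. For sums of Gaussian, linear and harmonic noise it costs at most a constant factor. With $n$ observations and noise power at most $P$, the minimax risk is of order $\min\{1,(1+P)/\sqrt n\}$, as for white noise. No mixing, ergodicity or regularity of the noise spectrum is needed. The rate is attained by jointly diagonalizing matrices built from empirical characteristic functions of Fourier coefficients. In contrast, every estimator based on a fixed number of block auto-covariance matrices has worst-case risk bounded away from zero, already for Gaussian noise. For general stationary noise, no estimator is uniformly consistent.

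## 1. Introduction

Independent component analysis (ICA) recovers independent signals from their linear mixtures. Recordings usually also contain background activity, which affects several channels at once and is dependent over time. Pfister et al. (2019) account for it through the model
$$X_t=A\,S_t+H_t,\qquad t\in\{1,\dots,n\},\tag{1}$$
in which the sources $S$ are non-stationary and the confounding $H$ is stationary within each of several known groups. The auto-covariances of $H$ cancel when two blocks of one group are compared, and the remaining differences identify $A$. Their method, coroICA, jointly diagonalizes the empirical differences.

What sets this model apart is that $H$ may have any time-dependence. The identifiability argument, however, concerns population covariances. In a single recording, stationary noise can have rising and falling power, and so resemble a source. Narrow-band rhythms in EEG and orbital cycles in climate records behave in this way. This raises the question of the present paper: *can $A$ be estimated at a guaranteed rate if nothing is known about the spectrum of the confounding?*

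### 1.1 Relation to Existing Work

#### 1.1.1 Guarantees for Non-Stationary Source Separation

Differences of covariance-type matrices were used before coroICA by Choi and Cichocki (2001) and Rothenhäusler et al. (2015). The convergence rates known to us concern noise-free models. Bachoc et al. (2022) prove root-$n$ asymptotic normality for finitely dependent Gaussian sources. Bi et al. (2026) obtain minimax rates, including the dependence on the dimension, for independent Gaussian samples from several environments.

Under long memory, sample covariances can converge more slowly than $n^{-1/2}$ (Rosenblatt, 1961). Lietzén et al. (2021) study second-order separation of stationary sources in that regime. We know of no uniform rate for model (1) with an unrestricted noise spectrum. Table 1 summarizes the closest results.

| reference | sources | noise | guarantee |
|---|---|---|---|
| Pfister et al. (2019) | non-stationary | group-wise stationary | identifiability |
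| Bachoc et al. (2022) | Gaussian, finitely dependent | none | root-$n$ limit law |
| Bi et al. (2026) | Gaussian, time-independent | none | minimax rate in $n$ and $d$ |
| this paper | time-varying linear | Gaussian, linear and harmonic, any spectrum | minimax rate in $n$ and $P$ |

*Table 1. Guarantees for the separation of non-stationary sources.*

#### 1.1.2 Characteristic Functions and Functionals of the Periodogram

Our estimator combines known ideas. Log-characteristic functions were used for source separation by Yeredor (2000). Jin and Cai (2007) and Belomestny et al. (2019) estimate variances and covariances from empirical characteristic functions, and our polarization step follows the latter. Ge and Zou (2016) remove a shared additive component by subtracting cumulants. Bounded functions of a tapered periodogram were used by von Sachs (1994) to resist spectral peaks.

Limit theory for nonlinear functionals of the periodogram typically restricts the dependence of the process (e.g., Faÿ et al., 2002). Our main tool is a variance bound, Lemma 6, in which the spectrum of the noise enters only through its total mass.

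### 1.2 Our Contribution

- We construct an estimator with risk $O((1+P)/\sqrt n)$, uniformly over all spectral measures of the confounding. It covers both variance signals and time-dependence signals (Theorem 1).
- We show that this rate is optimal in $n$ and $P$, so that white noise is the hardest case up to a constant (Theorem 2).
- We show that methods based on a fixed number of block auto-covariances are not uniformly consistent. Their effective sample size is at most of the order of the number of matrices they use (Theorem 3).
- We show that stationarity alone, without a distributional assumption, does not permit uniformly consistent estimation (Theorem 4).

## 2. Methodology

We consider model (1) in dimension $d\ge2$, with $S$ and $H$ independent. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and assume that $A$ and $A^{-1}$ have operator norm at most $R$.

The $n=KL$ time points are split into consecutive blocks $e_1,\dots,e_K$ of length $L$. Each group is a known union of blocks. We fix a finite set $\mathcal I$ of comparisons $(e,f,\tau)$, where $e,f$ are blocks of the same group and $\tau\in\mathbb N_0$ is a lag. The *design*, consisting of $d$, $K$, the grouping and $\mathcal I$, stays fixed as $L$ grows. A random variable is called *standardized* if it has mean zero, variance one and fourth moment at most a fixed $\mu\ge3$.

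**Assumption 1 (confounding of bounded power).** On each group, $H$ is the restriction of a process on $\mathbb Z$ with $\mathbb E\|H_t\|^2\le P$ that is the sum of three independent parts, any of which may vanish:

1. a centered stationary Gaussian process;
2. a linear process $\sum_{r\in\mathbb Z}\Psi_r\xi_{t-r}$, where $\sum_r\|\Psi_r\|^2<\infty$ and the $\xi_t$ are iid vectors with independent standardized coordinates;
3. a harmonic process $\sum_{r\ge1}\operatorname{Re}(v_r\mathrm e^{\mathrm i(\lambda_rt+\phi_r)})$, where $v_r\in\mathbb C^d$, $\sum_r\|v_r\|^2<\infty$ and the phases $\phi_r$ are independent and uniform.

Every spectral measure of total power at most $P$ occurs, including those with atoms, poles or singular continuous parts. The dependence between groups is unrestricted.

### 2.1 Motivating Example

**Example 1 (two spectral lines).** Let $v\in\mathbb R^d$, $\lambda\in(0,\pi)$ and
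$$H_t=v\,\big[\cos(\lambda t+\phi_1)+\cos((\lambda+\pi/L)t+\phi_2)\big].$$
Up to rapidly oscillating terms, $H_tH_t^\top$ equals $vv^\top[1+\cos(\pi t/L+\phi_2-\phi_1)]$. The difference between the empirical covariances on $e_1$ and $e_2$ therefore contains the term
$$-\tfrac4\pi\sin(\phi_2-\phi_1)\,vv^\top+o(1).$$
The beat acts like an extra source with mixing vector $v$, however large $L$ is.

Such beats occur in practice. Pfister et al. name movements of the earth's axis as a possible confounder of ice core data. The precession periods of about 19,000 and 23,000 years (Hays et al., 1976) produce a beat of roughly 100,000 years.

For one fixed strictly stationary confounder, the ergodic theorem removes such terms eventually, but it provides no rate. The example also suggests a remedy: the noise that does the damage occupies few frequencies.

### 2.2 The Minimax Rate

The sources may vary over time in any way, but must have short memory.

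**Assumption 2 (time-varying linear sources).** We have $S^j_t=\sum_{r\in\mathbb Z}c^j_{t,r}\varepsilon^j_{t-r}$, where all $\varepsilon^j_r$ are independent and standardized. The coefficients are deterministic, with $|c^j_{t,r}|\le\bar c_r$ and $\sum_r(1+|r|)\bar c_r\le B$.

Define
$$\gamma_{j,e}(\tau)=\frac1L\sum_{t:\;t,\,t+\tau\in e}\operatorname{Cov}(S^j_t,S^j_{t+\tau}),\qquad z_j=\big(\gamma_{j,e}(\tau)-\gamma_{j,f}(\tau)\big)_{(e,f,\tau)\in\mathcal I},$$
and recall that $\|x\wedge y\|^2=\|x\|^2\|y\|^2-(x^\top y)^2$. The next assumption is a quantitative block version of the non-collinearity conditions of Pfister et al.

**Assumption 3 (separated signals).** For all $j\ne j'$ we have $\|z_j\wedge z_{j'}\|\ge\kappa>0$.

Let $\Theta_n(P)$ be the class of models satisfying Assumptions 1–3. The loss is the minimum distance index of Ilmonen et al. (2010),
$$\operatorname{MD}(V,A)=(d-1)^{-1/2}\inf_{\Pi}\|\Pi VA-\mathrm{Id}\|\le\sqrt2,$$
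where $\Pi$ ranges over rescaled permutation matrices.

**Theorem 1 (root-$n$ estimation for every noise spectrum).** *There are $\eta\in(0,1/4]$ and $C<\infty$, depending only on the design and on $R,B,\mu,\kappa$, such that for all $L\ge1$ and $P\ge0$ the output $\widehat V$ of Algorithm 1 satisfies*
$$\sup_{\Theta_n(P)}\mathbb E\operatorname{MD}(\widehat V,A)\le C\,\frac{1+P}{\sqrt n}.$$

*Proof.* See Supplement A. ∎

For all lower bounds we assume that the class contains *reference sources*. These are independent vectors $S_t\sim\mathcal N(0,D_k)$, $t\in e_k$, that satisfy Assumption 3 with $2\kappa$ in place of $\kappa$. Here the $D_k$ are fixed diagonal matrices with diagonal entries in $(0,B^2]$.

For instance, let $\mathcal I$ contain $(e_1,e_2,0)$ and $(e_2,e_3,0)$, and let $\kappa\le1/2$ and $B^2\ge d+2$. Then one can take $D_1=\operatorname{diag}(3,\dots,d+2)$, $D_2=2\,\mathrm{Id}$ and $D_k=\mathrm{Id}$ for $k\ge3$. The constants $c>0$ below depend only on the design, $B$, $\kappa$ and the $D_k$.

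**Theorem 2 (optimality).** *For all $L\ge1$ and $P\ge0$,*
$$\inf_{\widehat V}\sup_{\Theta_n(P)}\mathbb E\operatorname{MD}(\widehat V,A)\ge c\min\Big\{1,\frac{1+P}{\sqrt n}\Big\}.$$
*This holds even if $H$ is Gaussian white noise with known covariance.*

*Proof.* See Supplement B.1. ∎

### 2.3 Estimation

Fix $\eta\in(0,1/4]$ and define the taper
$$w_t=\bar w\min\Big\{1,\frac t{\eta L},\frac{L+1-t}{\eta L}\Big\},\qquad t=1,\dots,L,$$
with $\bar w>0$ chosen so that $\sum_tw_t^2=1$. Let $Q=\lceil\sqrt{2L}\rceil$, $N=Q^2$ and $\omega_m=2\pi m/N$. For a sequence $y_1,\dots,y_L$ put
$$\tilde y_m=\sqrt2\sum_{t=1}^Lw_t\cos(\omega_mt)\,y_t,\qquad m=0,\dots,N-1.$$
We write $X_{e,1},\dots,X_{e,L}$ for the observations in block $e$ and $\tilde X_{e,m}\in\mathbb R^d$ for their transform, and similarly for $S$ and $H$.

Empirical covariances essentially average the squares of these coefficients, so a few loud frequencies can dominate them. Truncating the squares would destroy the cancellation of the noise between blocks. The cosine is bounded and preserves the cancellation, because the noise contributes the same *factor* to the characteristic function in both blocks.

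To allow for colored sources, we divide the frequencies into $Q$ bands $I_b=\{bQ,\dots,bQ+Q-1\}$, $b=0,\dots,Q-1$, with left endpoints $\bar\omega_b=2\pi b/Q$. Set
$$\widehat\Phi_{e,b}(u)=\frac1Q\sum_{m\in I_b}\cos(u^\top\tilde X_{e,m}).\tag{2}$$
We evaluate (2) on $\mathcal U=\{s(\delta_j+\delta_{j'}):j\le j'\}$, where the $\delta_j$ are the standard basis vectors and $s^2=\eta/(1+P)$.

Fix once and for all a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. For $(e,f,\tau)\in\mathcal I$, the weights
$$\widehat\alpha_b=\prod_{u\in\mathcal U}\chi(\widehat\Phi_{e,b}(u))\,\chi(\widehat\Phi_{f,b}(u))$$
switch off bands that are swamped by noise. Let $\widehat M^\tau_{e,f}$ be the unique symmetric matrix with
$$u^\top\widehat M^\tau_{e,f}\,u=\frac2Q\sum_{b=0}^{Q-1}\widehat\alpha_b\cos(\tau\bar\omega_b)\log\frac{\widehat\Phi_{f,b}(u)}{\widehat\Phi_{e,b}(u)}\qquad\text{for all }u\in\mathcal U,\tag{3}$$
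where terms with $\widehat\alpha_b=0$ are omitted.

**Algorithm 1.**

*Input:* the data, the comparisons $\mathcal I$, the bounds $P$ and $R$, and $\eta$.

1. Compute (2) for every block, every band and every $u\in\mathcal U$.
2. Compute the matrices $\widehat M_\iota$, $\iota\in\mathcal I$, from (3).
3. Let $\widehat V$ be a measurable minimizer of $\ell(V)=\sum_{\iota}\sum_{j\ne j'}[V\widehat M_\iota V^\top]_{jj'}^2$ over the compact set $\{V:\|V\|_{\rm op}\le R,\ \|V^{-1}\|_{\rm op}\le R\}$.

*Output:* the unmixing matrix $\widehat V$.

**Remark (cost and choice of bands).** Steps 1 and 2 take $O(n\log n)$ operations. Step 3 is an approximate joint diagonalization whose size does not depend on $n$. Variation of the source spectra within a band causes an error of order $1/Q$, and the logarithm causes one of order $Q/L$. The choice $Q\asymp\sqrt L$ makes both of order $L^{-1/2}$.

## 3. Limits of Robustness

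We first show that one has to go beyond block auto-covariances. Let $L$ be a multiple of $J$, and cut every block into $J$ equal intervals. Let $T_n$ collect the empirical auto-covariance matrices at lags $0,\dots,q$ on all these intervals, with or without centering by the interval means.

**Theorem 3 (auto-covariances do not suffice).** *For all fixed $P>0$, $J\ge1$ and $q\ge0$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat V=\widehat V(T_n)}\ \sup_{\Theta_n(P)}\mathbb E\operatorname{MD}(\widehat V,A)\ge c\min\Big\{1,\frac P{\sqrt{J(q+1)}}\Big\}.$$
*This holds even if sources and confounding are Gaussian.*

*Proof.* See Supplement B.2. ∎

For a fixed number of intervals and lags, this covers all three variants of coroICA as given in Algorithm 1 of Pfister et al., with any joint diagonalizer.

Assumption 1 leaves the second-order structure of $H$ free, but restricts its distribution. Some restriction of this kind is necessary. Let $\Theta'_n(P)$ be the class in which Assumption 1 is replaced by the following: $H$ is strictly stationary, centered, uncorrelated over time and geometrically strongly mixing at an unspecified rate, with $\mathbb E\|H_t\|^2\le P$ and $\mathbb E\exp(v^\top H_t)\le\exp(B^2\|v\|^2/2)$ for all $v$.

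**Theorem 4 (stationarity does not suffice).** *For all $L\ge1$ and $P>0$,*
$$\inf_{\widehat V}\sup_{\Theta'_n(P)}\mathbb E\operatorname{MD}(\widehat V,A)\ge c\min\{1,P\}.$$

*Proof.* See Supplement B.3. ∎

## 4. Conclusion

For Gaussian, linear and harmonic confounding, the minimax rate for estimating the mixing matrix depends only on the noise power. Arbitrary time-dependence costs at most a constant factor. It does defeat methods based on a fixed number of block auto-covariances, and stationary noise with slowly varying random volatility defeats every method.

Our results are theoretical, and we have not evaluated the estimator numerically. The constants are not optimized and depend on the dimension and the design. The tuning uses the bounds that define the model class. Adaptive tuning, and a characterization of the non-Gaussian noise classes that allow the root-$n$ rate, remain open.

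# Supplementary Material

## A. Proof of the Upper Bound

Constants $C$ and $O(\cdot)$ may depend on the design and on $R,B,\mu,\kappa,\eta$. Constants $C_0$ do not depend on $\eta$. None of them depends on $L$ or $P$. We write $\langle x\rangle=N^{-1}\sum_mx_m$, and apply products and functions to vectors entrywise. Note that
$$2L\le N\le8L,\qquad \|u\|^2\le\frac{4\eta}{1+P}\le\frac1{1+P}\quad(u\in\mathcal U).$$

At most $2\eta L$ of the $w_t$ differ from $\bar w$. Hence $1/L\le\bar w^2\le(1+4\eta)/L\le2/L$. For real $y$, Parseval's identity gives
$$\langle\tilde y^2\rangle\le2\sum_tw_t^2y_t^2\le4\|y\|^2/L.\tag{4}$$
With $\beta_h=\sum_r\bar c_r\bar c_{r+h}$, Assumption 2 and the inequality $1+|h|\le(1+|r|)(1+|r+h|)$ give
$$|\operatorname{Cov}(S^j_t,S^j_{t+h})|\le\beta_h,\qquad\sum_h(1+|h|)\beta_h\le B^2.\tag{5}$$

We use two standard inequalities (Boucheron et al., 2013, Theorems 3.1 and 3.20).

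- *Efron–Stein.* If $F$ is a square-integrable function of independent variables and $F_r$ is a function of all but the $r$-th, then $\operatorname{Var}F\le\sum_r\mathbb E(F-F_r)^2$. This extends to countably many variables by martingale convergence.
- *Gaussian Poincaré.* If $F$ is a $C^1$ function of a standard Gaussian vector, then $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

**Lemma 5.** *For every $\lambda\in\mathbb R$, the sequence $y^\lambda_t=\mathrm e^{\mathrm i\lambda t}$ satisfies $\langle|\tilde y^\lambda|\rangle\le C/\sqrt L$.*

*Proof.* Extend $w$ by zero and put $W(\lambda)=\sum_tw_t\mathrm e^{\mathrm i\lambda t}$, so that $|W|\le\sqrt L$. The sequence $w$ is concave on $\{0,\dots,L+1\}$, with increments bounded by $\bar w/(\eta L)$. Its second differences therefore have absolute sum at most $4\bar w/(\eta L)$. Summing by parts twice gives $|1-\mathrm e^{\mathrm i\lambda}|^2|W(\lambda)|\le4\bar w/(\eta L)$. Thus
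$$|W(\lambda)|\le C\sqrt L\min\{1,(L\lambda)^{-2}\},\qquad|\lambda|\le\pi.$$
Since $N\asymp L$, the sum of $|W|$ over any shift of the grid $(\omega_m)$ is at most $C\sqrt L$. The claim follows from $\tilde y^\lambda_m=[W(\lambda+\omega_m)+W(\lambda-\omega_m)]/\sqrt2$. ∎

**Lemma 6 (variance bound).** *For every block $e$, every $u\in\mathcal U$ and every deterministic $a\in[-1,1]^N$,*
$$\operatorname{Var}\big\langle a\cos(u^\top\tilde X_e)\big\rangle\le C/L.$$

*Proof.* On $e$, the process $u^\top X$ is the sum of four independent processes: the source part and the three parts of the confounding. By Efron–Stein it suffices to prove, for each such process $Z$ and uniformly in $\zeta\in\mathbb R^N$, that
$$F=\langle a\cos(\zeta+\tilde Z)\rangle$$
has variance at most $C/L$.

*Linear statistics.* We first show that
$$\Lambda:=\sup_{a'\in[-1,1]^N}\operatorname{Var}\langle a'\tilde Z\rangle\le C/L.\tag{6}$$
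If $Z$ is a part of the confounding, its spectral measure $\sigma$ has mass at most $\|u\|^2P\le1$. By Lemma 5,
$$\operatorname{Var}\langle a'\tilde Z\rangle=\int|\langle a'\tilde y^\lambda\rangle|^2\,\sigma(d\lambda)\le C/L.$$
If $Z$ is the source part, its covariance matrix has operator norm at most $R^2B^2$ by (5). The functional $y\mapsto\langle a'\tilde y\rangle$ has squared norm at most $4/L$ by (4). This proves (6).

Suppose now that $Z=\sum_r\xi_r\psi_r$, with independent standardized $\xi_r$ and deterministic $\psi_r\in\mathbb R^L$. The derivative of $F$ in $\xi_r$ is $\partial_rF=-\langle a\sin(\zeta+\tilde Z)\,\tilde\psi_r\rangle$. Hence, at every point,
$$\sum_r(\partial_rF)^2\le\sup_{a'\in[-1,1]^N}\sum_r\langle a'\tilde\psi_r\rangle^2=\Lambda.\tag{7}$$

*Gaussian part.* It has such a representation with finitely many Gaussian $\xi_r$. By (7) and the Poincaré inequality, $\operatorname{Var}F\le\Lambda$.

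*Linear part and source part.* Take the scalar innovations as the $\xi_r$. In both cases $\sum_t\psi_{r,t}^2\le C$ for each $r$, and $\sum_r\psi_{r,t}^2\le C$ for each $t$. By (4), the numbers $p_r=\langle\tilde\psi_r^2\rangle$ satisfy $p_r\le C/L$ and $\sum_rp_r\le C$. Also $|\partial_r^2F|\le p_r$.

Let $F_r$ and $F_r'$ be the values of $F$ and $\partial_rF$ with $\xi_r$ replaced by zero. Then
$$|F-F_r|\le|\xi_rF_r'|+\tfrac12\xi_r^2p_r,\qquad|F_r'|\le|\partial_rF|+|\xi_r|p_r.$$
Since $F_r'$ is independent of $\xi_r$, Efron–Stein and (7) yield
$$\operatorname{Var}F\le\sum_r\Big(2\,\mathbb E(F_r')^2+\frac\mu2p_r^2\Big)\le4\Lambda+\Big(4+\frac\mu2\Big)\sum_rp_r^2\le\frac CL.$$

*Harmonic part.* By Lemma 5, deleting the $r$-th term changes $F$ by at most $C|u^\top v_r|/\sqrt L$. Since $\sum_r|u^\top v_r|^2=2\operatorname{Var}Z_t\le2$, Efron–Stein gives the claim. ∎

Choosing $a$ constant on bands gives, for all $a_0,\dots,a_{Q-1}\in[-1,1]$,
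$$\operatorname{Var}\Big(\frac1Q\sum_ba_b\widehat\Phi_{e,b}(u)\Big)\le\frac CL.\tag{8}$$
Averaging (8) over all choices of signs $a_b=\pm1$ removes the covariances between bands. Therefore
$$\frac1Q\sum_b\operatorname{Var}\widehat\Phi_{e,b}(u)\le\frac{CQ}L\le\frac C{\sqrt L}.\tag{9}$$

We turn to the means. Define
$$\gamma^w_{j,e}(h)=\sum_tw_tw_{t+h}\operatorname{Cov}(S^j_{e,t},S^j_{e,t+h}),\qquad\nu_{j,e}(\omega)=\sum_{h\in\mathbb Z}\gamma^w_{j,e}(h)\cos(h\omega).$$
Then $\nu_{j,e}(\omega)=\mathbb E|\sum_tw_tS^j_{e,t}\mathrm e^{\mathrm i\omega t}|^2\ge0$. By (5), $\nu_{j,e}$ is bounded by $B^2$ and is $B^2$-Lipschitz. With $A_j$ the $j$-th column of $A$, set
$$\rho_b(u)=\frac1Q\sum_{m\in I_b}\mathbb E\cos(u^\top\tilde H_{e,m}),\qquad\Phi_{e,b}(u)=\rho_b(u)\exp\Big(-\frac12\sum_j(u^\top A_j)^2\nu_{j,e}(\bar\omega_b)\Big).$$
The processes in Assumption 1 are strictly stationary, so $\rho_b(u)$ is the same for all blocks of a group.

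**Lemma 7 (bias bound).** *For every block $e$ and every $u\in\mathcal U$,*
$$\frac1Q\sum_b\big|\mathbb E\widehat\Phi_{e,b}(u)-\Phi_{e,b}(u)\big|\le C/\sqrt L.$$

*Proof.* The identity $2\cos x\cos x'=\cos(x-x')+\cos(x+x')$ gives $\operatorname{Var}\tilde S^j_{e,m}=\nu_{j,e}(\omega_m)+r_{j,m}$, where
$$r_{j,m}=\sum_{h=2}^{2L}\cos(h\omega_m)\sum_{t+t'=h}w_tw_{t'}\operatorname{Cov}(S^j_{e,t},S^j_{e,t'}).$$
By (5), each inner sum has modulus at most $2B^2/L$. Since $N\ge2L$, Parseval's identity gives $\langle r_j^2\rangle\le8B^4/L$.

Next, $u^\top A\tilde S_{e,m}=\sum_{j,r}g_{j,r}\varepsilon^j_r$ with $|g_{j,r}|\le2RB/\sqrt L$ and
$$\sum_{j,r}g_{j,r}^2=\sum_j(u^\top A_j)^2\operatorname{Var}\tilde S^j_{e,m}\le C.$$
A standardized $\varepsilon$ satisfies $|\mathbb E\,\mathrm e^{\mathrm ig\varepsilon}-\mathrm e^{-g^2/2}|\le C|g|^3$. Comparing the products factor by factor, we obtain for $m\in I_b$
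$$\Big|\mathbb E\exp(\mathrm iu^\top A\tilde S_{e,m})-\exp\Big(-\frac12\sum_j(u^\top A_j)^2\nu_{j,e}(\bar\omega_b)\Big)\Big|\le C\Big(\frac1{\sqrt L}+\frac1Q+\sum_j|r_{j,m}|\Big).$$
Multiply the difference by $\mathbb E\exp(\mathrm iu^\top\tilde H_{e,m})$ and use the independence of $S$ and $H$. Taking real parts and averaging over $m$ proves the lemma. ∎

The last lemma is a perturbation bound of a familiar type (cf. Afsari, 2008).

**Lemma 8.** *Let $D^*_\iota$, $\iota\in\mathcal I$, be diagonal matrices whose profiles $z_j^*=([D^*_\iota]_{jj})_\iota$ satisfy $\|z^*_j\|\le C$ and $\|z^*_j\wedge z^*_{j'}\|\ge\kappa/2$ for $j\ne j'$. Put $\Delta^2=\sum_\iota\|\widehat M_\iota-AD^*_\iota A^\top\|^2$. Then $\operatorname{MD}(\widehat V,A)\le C\Delta$.*

*Proof.* Since MD is bounded, we may assume that $\Delta$ is below a small constant. Let $\Gamma=\widehat VA$, whose singular values lie in $[R^{-2},R^2]$. From $\ell(\widehat V)\le\ell(A^{-1})\le R^4\Delta^2$ we get
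$$\Gamma D^*_\iota\Gamma^\top=\Lambda_\iota+O(\Delta)$$
with diagonal $\Lambda_\iota$. Multiply on the right by $\Gamma^{-\top}$ and read off entry $(k,j)$. With $x_k=([\Lambda_\iota]_{kk})_\iota$, this gives
$$\Gamma_{kj}z^*_j=[\Gamma^{-\top}]_{kj}\,x_k+O(\Delta).$$
The wedge product of these identities for $j\ne j'$ shows that $|\Gamma_{kj}\Gamma_{kj'}|\le C\Delta$.

Every row of $\Gamma$ has an entry of modulus at least $R^{-2}d^{-1/2}$, so its other entries are $O(\Delta)$. The large entries lie in distinct columns, since otherwise some column would have norm $O(\Delta)<R^{-2}$. Permuting and rescaling the rows gives the claim. ∎

**Proof of Theorem 1.** Fix $\iota=(e,f,\tau)\in\mathcal I$.

*Step 1: the matrices are nearly diagonalized by $A^{-1}$.* Let $\hat x_b=(\widehat\Phi_{e,b}(u),\widehat\Phi_{f,b}(u))_{u\in\mathcal U}$ and $\bar x_b=\mathbb E\hat x_b$. Define $x_b$ in the same way from $\Phi$. Equation (3) reads
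$$u^\top\widehat M_\iota u=\frac2Q\sum_b\cos(\tau\bar\omega_b)\,G_u(\hat x_b),$$
where $G_u$ is a fixed function on $[-1,1]^{2|\mathcal U|}$. It is $C^2$ because of the cutoff $\chi$. By Taylor's formula,
$$G_u(\hat x_b)-G_u(x_b)=\nabla G_u(\bar x_b)^\top(\hat x_b-\bar x_b)+O\big(\|\hat x_b-\bar x_b\|^2\big)+O\big(\|\bar x_b-x_b\|\big).$$
Multiply by $\cos(\tau\bar\omega_b)$ and average over $b$. The three resulting terms have expected modulus $O(L^{-1/2})$, by (8), (9) and Lemma 7 respectively.

The factor $\rho_b(u)$ cancels in the log-ratio in $G_u(x_b)$. Let $\alpha_b\in[0,1]$ be the deterministic weight computed from $x_b$. Then
$$\frac2Q\sum_b\cos(\tau\bar\omega_b)\,G_u(x_b)=u^\top AD^*_\iota A^\top u,$$
where $D^*_\iota$ is the diagonal matrix with
$$[D^*_\iota]_{jj}=\frac1Q\sum_b\alpha_b\cos(\tau\bar\omega_b)\,\big(\nu_{j,e}(\bar\omega_b)-\nu_{j,f}(\bar\omega_b)\big).\tag{10}$$
This matrix does not depend on $u$. Every symmetric $M$ satisfies $\|M\|\le Cs^{-2}\max_{u\in\mathcal U}|u^\top Mu|$. Consequently
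$$\mathbb E\|\widehat M_\iota-AD^*_\iota A^\top\|\le C(1+P)/\sqrt L.\tag{11}$$

*Step 2: the signal survives the weighting.* We use $1-xy\le(1-x)+(1-y)$ for $x,y\le1$, together with $1-\cos x\le x^2/2$ and (4). They give
$$\frac1Q\sum_b\big(1-\Phi_{e,b}(u)\big)\le\|u\|^2\big(P+R^2B^2/2\big)\le C_0\eta,$$
and likewise for $f$. By Markov's inequality, $\alpha_b\ne1$ for at most $C_0\eta Q$ bands.

If all weights were one, (10) would be a Riemann sum of a Lipschitz function with mean $\gamma^w_{j,e}(\tau)-\gamma^w_{j,f}(\tau)$. Furthermore, $|w_tw_{t+\tau}-1/L|$ is at most $4\eta/L$ for all but $4\eta L$ indices $t\in\{1,\dots,L-\tau\}$, and at most $1/L$ for the rest. Hence $|\gamma^w_{j,e}(\tau)-\gamma_{j,e}(\tau)|\le8\eta B^2$. Altogether,
$$\|z_j^*-z_j\|\le C_0(\eta+1/Q),\qquad\|z_j\|+\|z_j^*\|\le C_0.$$

By Assumption 3, we can now fix $\eta$ and $L_0$ so that $\|z^*_j\wedge z^*_{j'}\|\ge\kappa/2$ whenever $j\neq j'$ and $L\ge L_0$. For such $L$ the theorem follows from (11) and Lemma 8. For $L<L_0$ it follows from $\operatorname{MD}\le\sqrt2$. ∎

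## B. Proofs of the Lower Bounds

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). For $\theta\in[0,\pi/4]$, let $A_\theta$ be the rotation by $\theta$ in the first two coordinates. In this supplement, $C$ does not depend on $L$, $P$, $J$ or $q$.

**Lemma 9.** *Let $\mathbb P_0$ and $\mathbb P_\theta$ be laws of a statistic under models, or mixtures of models, with mixing matrices $A_0$ and $A_\theta$. Every function $\widehat V$ of this statistic satisfies*
$$\mathbb E_0\operatorname{MD}(\widehat V,A_0)+\mathbb E_\theta\operatorname{MD}(\widehat V,A_\theta)\ge\frac{\sin\theta}{4\sqrt{d-1}}\big(1-\operatorname{TV}(\mathbb P_0,\mathbb P_\theta)\big).$$

*Proof.* Suppose that $\Pi_0V=\mathrm{Id}+E_0$ and $\Pi_1VA_\theta=\mathrm{Id}+E_1$, with $\|E_0\|,\|E_1\|\le\epsilon\le1/2$. Then $\Pi=\Pi_0\Pi_1^{-1}$ satisfies $\Pi(\mathrm{Id}+E_1)=(\mathrm{Id}+E_0)A_\theta$. Hence $\|\Pi\|_{\rm op}\le3$ and $\|\Pi-A_\theta\|\le4\epsilon$.

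The first row of $\Pi$ has one nonzero entry, while that of $A_\theta$ has two entries of modulus at least $\sin\theta$. So $\epsilon\ge\sin\theta/4$. For every $V$, the two losses therefore sum to at least $\sin\theta/(4\sqrt{d-1})$. Integrate this against the minimum of the two laws. ∎

### B.1 Proof of Theorem 2

Take the reference sources and iid $H_t\sim\mathcal N(0,(P/d)\mathrm{Id})$. On block $e_k$ the observations have covariance $\Sigma_\theta=A_\theta D_kA_\theta^\top+(P/d)\mathrm{Id}$. We have $\|\Sigma_\theta^{-1}\|_{\rm op}\le C/(1+P)$ and $\|\Sigma_\theta-\Sigma_0\|\le C\theta$. The symmetrized Kullback–Leibler divergence per observation is therefore
$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_\theta-\Sigma_0)\Sigma_\theta^{-1}(\Sigma_\theta-\Sigma_0)\big]\le C\theta^2/(1+P)^2.$$
Let $\theta$ be a small multiple of $\min\{1,(1+P)/\sqrt n\}$. Pinsker's inequality gives $\operatorname{TV}\le1/2$, and Lemma 9 concludes the proof. ∎

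### B.2 Proof of Theorem 3

Put $p=q+1$, $L'=L/J$ and $\lambda_m=\pi(m-\frac12)/p$ for $m=1,\dots,p$. Let $Z_1,\dots,Z_p$ be independent $\mathbb C^d$-valued processes on $\mathbb R$, whose $2d$ real coordinates are independent centered Ornstein–Uhlenbeck processes with covariance $\mathrm e^{-|x-y|}$. Define
$$H_t=\sqrt{\frac P{dp}}\sum_{m=1}^p\operatorname{Re}\big(\mathrm e^{\mathrm i\lambda_mt}Z_m(t/L')\big).$$
This is a stationary Gaussian process with $\mathbb E\|H_t\|^2=P$. Take the mixing matrix $A_\theta$ and the reference sources. Write $D'_k$ for their covariance on the $k$-th of the $KJ$ intervals.

*Step 1: the limit of $T_n$.* For continuous $g$, the average of $\mathrm e^{\mathrm i\lambda t}g(t/L')$ over the $k$-th interval tends to $\int_{k-1}^kg$ if $\lambda=0$, and to zero if $\lambda\notin2\pi\mathbb Z$. Given $H$, the cross terms between $S$ and $H$ are centered with variance $O(1/L')$. The interval means tend to zero. Finally, $\sum_m\cos(\lambda_m\tau)=0$ for $1\le\tau\le q$.

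Hence the average of $X_{t+\tau}X_t^\top$ over interval $k$, centered or not, converges in probability to
$$T_{k,\tau}=\frac1p\sum_m\operatorname{Re}\big(\mathrm e^{\mathrm i\lambda_m\tau}U_{m,k}\big),\tag{12}$$
where
$$U_{m,k}=\frac P{2d}W_{m,k}+A_\theta D'_kA_\theta^\top,\qquad W_{m,k}=\int_{k-1}^kZ_mZ_m^*.$$
This convergence holds for any fixed continuous paths $Z_m$. Write $T=(T_{k,\tau})$.

*Step 2: the limit laws are close.* The Cameron–Martin norm of the Ornstein–Uhlenbeck process is given by $\frac12\int(\varphi^2+\varphi'^2)$. Fix a smooth real function $\varphi$ of unit norm, supported in an interval shorter than $1/(2d+2)$, and put $\alpha=\int\varphi^2$. In each interval $(k-1,k)$ place $2d+2$ translates $\varphi_{k,r}$ with disjoint supports. These are orthonormal, so
$$Z_m=\sum_{k,r}\xi_{m,k,r}\varphi_{k,r}+Z_m^\perp.$$
Here the $\xi_{m,k,r}\in\mathbb C^d$ have iid standard normal real coordinates and are independent of $Z^\perp=(Z_m^\perp)_m$. Orthogonal projection in $L^2(k-1,k)$ gives
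$$W_{m,k}=\alpha\,\Xi_{m,k}\Xi_{m,k}^*+W^\perp_{m,k}.\tag{13}$$
The $d\times(2d+2)$ matrix $\Xi_{m,k}$ has columns $\xi_{m,k,r}+\alpha^{-1}\int Z_m^\perp\varphi_{k,r}$, and $W^\perp_{m,k}$ depends only on $Z^\perp$.

Condition on $Z^\perp$. The $\Xi_{m,k}$ are then independent, and their means have rank at most $d$. Multiplying $\Xi_{m,k}$ on the right by a suitable unitary matrix confines its mean to $d$ columns. Thus $W_{m,k}$ is the sum of a central complex Wishart matrix with $d+2$ degrees of freedom and an independent matrix.

The square root of that Wishart density is proportional to $\det(W)\exp(-\operatorname{tr}W/(4\alpha))$ on the positive definite cone, and is zero elsewhere. This function is Lipschitz, with square-integrable gradient. A Hermitian shift $h$ therefore moves the Wishart law by at most $C\|h\|$ in Hellinger distance. Adding an independent matrix cannot increase this distance.

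Passing from $A_0$ to $A_\theta$ shifts $2dU_{m,k}/P$ by a matrix of norm at most $C\theta/P$. Squared Hellinger distances are subadditive over the $pKJ$ independent factors, and the law of $Z^\perp$ does not depend on $\theta$. So the laws of $T$ under $A_0$ and $A_\theta$ satisfy
$$\operatorname{TV}\le C\theta\sqrt{Jp}/P.\tag{14}$$

*Step 3: convergence in total variation.* We use the following known fact (cf. Alexandrova et al., 1999). Let $F_n\to F$ in $C^1$ on compact sets, and let the derivative of $F$ be surjective almost everywhere. Then the images of a standard Gaussian measure under $F_n$ converge in total variation to its image under $F$.

To see this, append linear coordinates to $F$ near a regular point, so that it becomes a diffeomorphism on a small ball. The same coordinates work for $F_n$ when $n$ is large. The change of variables formula and Scheffé's lemma give the claim for the measure restricted to that ball. Countably many disjoint balls of this kind cover almost all of the space.

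Now condition on $S$ and $Z^\perp$. Then $T_n=F_n(\xi)$ and $T=F(\xi)$, where $F_n$ and $F$ are polynomial maps of degree two with values in $(\operatorname{Sym}_d\times(\mathbb R^{d\times d})^q)^{KJ}$. Applying Step 1 at finitely many values of $\xi$ shows that the coefficients of $F_n$ converge in probability to those of $F$.

It remains to check that the derivative of $F$ is surjective almost everywhere. The derivative of $\Xi\mapsto\Xi\Xi^*$ in (13) maps onto the Hermitian matrices whenever $\Xi$ has rank $d$. The linear map (12) is also onto. Indeed, it acts on the symmetric real parts of the $U_{m,k}$ through $(\cos\lambda_m\tau)_{0\le\tau\le q,\,m}$, and on their antisymmetric imaginary parts through $(\sin\lambda_m\tau)_{1\le\tau\le q,\,m}$. Both matrices have nonzero orthogonal rows.

Applying the fact along almost surely convergent subsequences shows that the conditional total variation distance between $T_n$ and $T$ tends to zero in probability. By bounded convergence, the law of $T_n$ converges to that of $T$ in total variation.

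Finally, let $\theta$ be a small multiple of $\min\{1,P/\sqrt{Jp}\}$. By (14), the two laws of $T_n$ are eventually within total variation distance $1/2$. Lemma 9 concludes the proof. ∎

### B.3 Proof of Theorem 4

The proof rests on the folklore observation that a randomly shifted variance profile is stationary.

Let $h=\lfloor\epsilon L\rfloor$ with $\epsilon\in(0,1)$. Put $D(0)=0$, $D(t)=D_k$ for $t\in e_k$, and $D(t)=D_K$ for $n<t\le n+h$. For $a\in\{0,\dots,h\}$, consider independent sources $S_t\sim\mathcal N(0,D(t+a))$. Their block averages $\gamma_{j,e}(\tau)$ differ from those of the reference sources by at most $\epsilon B^2$. We fix $\epsilon$ so small that Assumption 3 holds for every $a$, and draw $a$ uniformly.

Let $\beta=\min\{1,P/(dB^2)\}$. Let $(U_t)$ be the stationary Markov chain on $\{0,\dots,n+h\}$ with the following transitions:

- from $0$ it moves to $1$ with probability $\beta/(n+h)$, and otherwise stays;
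- from $x\in\{1,\dots,n+h-1\}$ it moves to $x+1$;
- from $n+h$ it returns to $0$.

The chain is irreducible and aperiodic. Each nonzero state has stationary probability $\beta/[(1+\beta)(n+h)]$.

Put $S'_t=D(U_t)^{1/2}\zeta_t$ with iid standard Gaussian $\zeta_t$, where $U$, $\zeta$ and $(a,S)$ are independent. Then $\mathbb E\|S'_t\|^2\le\beta dB^2\le P$, and every rotation of $S'$ is an admissible confounder in $\Theta'_n(P)$. With $\theta=\pi/4$, consider the two mixtures
$$\mathbb P_0:\ X=A_0S+A_\theta S',\qquad\qquad\mathbb P_\theta:\ X=A_\theta S+A_0S'.$$
Given the event $1\le U_1\le h+1$, the sequence $(S'_t)_{t=1}^n$ is an independent copy of $(S_t)_{t=1}^n$. The two conditional laws of $X$ therefore coincide. Hence
$$1-\operatorname{TV}(\mathbb P_0,\mathbb P_\theta)\ge\frac{(h+1)\beta}{(1+\beta)(n+h)}\ge\frac{\epsilon\beta}{2(K+1)},$$
and Lemma 9 concludes the proof. ∎
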